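\documentclass[11pt]{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{A short proof of the risk bound for semi-supervised\\
linear regression with blockwise-missing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several studies are pooled, some covariates may be recorded far more often
than others. The master theorem of Risebrow and Berrett (2026) shows that
imputation followed by weighted least squares has a risk governed by a separate
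effective sample size for each covariate. Its proof combines an inductive
Woodbury argument with a long sequence of moment estimates. We give a short,
self-contained proof of the full theorem. The main step compresses the normal
equations to a subspace whose dimension is at most the number of missingness
patterns, where one determinant comparison controls the inverse uniformly in the
weights. This gives a pathwise error bound, and the theorem follows from a
scalar fourth moment calculation and H\"older's inequality.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A regression dataset assembled from several sources often consists of a few
groups of observations, each with its own set of recorded covariates. The group
sizes can differ by orders of magnitude. \citet{RB} propose to impute the
unrecorded covariates linearly, using an independent estimate of the covariance
matrix, and then to run least squares with one weight per group. Their master
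theorem (Theorem~1 of that paper) bounds the risk of this procedure with a
constant that is unaffected by the imbalance between the groups. Both their
semi-supervised and their supervised upper bounds for low-dimensional blockwise
missingness are deduced from it.

The imbalance is what makes the theorem hard, since the weighted Gram matrix can
be arbitrarily ill-conditioned. This note is concerned with two questions:
\begin{itemize}
\item Is there a direct reason why this ill-conditioning is harmless?
\item How much probability is needed once that reason has been isolated?
\end{itemize}

\subsection{Formal setting}

Let $(X,Y)$ take values in $\R^p\times\R$, write $\Sigma=\E[XX^T]$, and suppose
that
\[
Y=X^T\beta^*+\epsilon,\qquad \E[\epsilon\mid X]=0,\qquad
\mathrm{Var}[\epsilon\mid X]=\sigma^2>0.
\]
The missingness patterns are sets $O_1,\dots,O_K\subseteq[p]$ whose union is
$[p]$, and $M_k=[p]\setminus O_k$. The labelled observations are independent and
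are indexed by disjoint sets $\mathcal I_1,\dots,\mathcal I_K$ of sizes
$n_1,\dots,n_K$. For $i\in\mathcal I_k$ we see $((X_i)_{O_k},Y_i)$, a copy of
$(X_{O_k},Y)$. Put $n_{\min}=\min_k n_k$. A pattern with no recorded covariates
affects neither the estimator nor the rate below, so we take every $O_k$ to be
non-empty.

We are also given an estimate $\hat\Sigma$ of $\Sigma$. It might be computed
from unlabelled data or from a held-out labelled sample, or it might be $\Sigma$
itself. The following case from \citet{RB} is useful to keep in mind.

\begin{example}\label{ex:monotone}
In the \textbf{simple monotonic pattern}, $K=2$, $O_1=[p]$ and $O_2=[p-p_0]$.
The regime of interest is $p_0\ll p$ and $n_1\ll n_2$, in which a few covariates
are rarely measured.
\end{example}

\subsection{Existing work}

The only earlier proof of the master theorem that we know is in Appendices~A.1
and~A.2 of \citet{RB}. It passes through four lemmas and an intermediate
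theorem. Its core is their Lemma~4, a matrix inequality proved by sorting the
weights, separating those comparable to the smallest, applying the Woodbury
identity and inducting on $K$. The error is then split into a conditional mean
and a centred part. The centred part is divided by pattern and by block of
variables, and is controlled through four separate fourth moment estimates.
More recent work on regression with missing covariates includes \citet{CVSP} on
logistic regression and \citet{CKK} on contaminated missingness mechanisms; these
concern different models and estimators.

Bounds for weighted least squares that are uniform in the weights have a long
history in numerical analysis. See \citet{Stewart} and \citet{Todd} for diagonal
weights, \citet{BT} for an approach through determinants, and \citet{FS} for
non-negative combinations of fixed positive semi-definite matrices.
Lemma~\ref{lem:matrix} below is a result of this kind. Because our matrices are
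random, we need a constant that is free of the dimension and explicit in their
extreme eigenvalues. Bounding a smallest singular value by means of a
determinant is also classical; see, for instance, \citet{GEJ}.

For the eigenvalues of the design, \citet{RB} use a covariance deviation
inequality and Corollary~4 of \citet{Mourtada}, which gives negative moments of
the smallest eigenvalue without sub-Gaussianity. As sub-Gaussianity is assumed
in the theorem, the standard covering argument for tall random matrices
\citep[e.g.][]{LPRT} suffices. We include it as Lemma~\ref{lem:design} for
completeness and claim no novelty for it.

\subsection{Contributions and outline}

We reprove Theorem~1 of \citet{RB} with no additional hypotheses. Their lower
bounds and their results for unstructured or high-dimensional problems are not
revisited. There are two simplifications.
\begin{itemize}
\item The inductive matrix argument is replaced by a determinant comparison in
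dimension at most $K$. The weights are never sorted or grouped, and no formula
for an inverse is needed.
\item The error due to estimating $\Sigma$ is bounded pathwise by a one-line
identity, and is never centred. The only stochastic term left is an average of
independent centred scalars, so one fourth moment calculation is enough.
\end{itemize}
We keep several ingredients of the original proof: the residual from the best
linear predictor, the use of coordinate selection matrices, the comparison with
the largest weight under which a variable is observed, and conditioning on
$\hat\Sigma$ to compute fourth moments.

Section~\ref{sec:results} states the theorem and explains the idea of the
argument. The complete proof is in Appendix~\ref{app:proofs}.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|_2$ for the Euclidean norm,
$\|\cdot\|_\op$ for the operator norm and $\preceq$ for the positive
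semi-definite order. The submatrix of $\Sigma$ with rows $O$ and columns $M$ is
$\Sigma_{OM}$. Vectors in $\R^{|O_k|}$ are indexed by the elements of $O_k$, and
$E_k\in\R^{p\times|O_k|}$ is the matrix that pads such a vector with zeros, so
that $E_k^Tx=x_{O_k}$. The relation $f\lesssim g$ means $f\le cg$, where $c$
depends only on the quantities
$\lambda_+,\lambda_-,C_X,\chi,C,K,\kappa_\epsilon$ and $F$ appearing in
Theorem~\ref{thm:main}.

\section{Low-dimensional results}\label{sec:results}

For $k\in[K]$, let $\hat\Sigma_k=\hat\Sigma_{O_kO_k}$ and
\[
P_k=\Sigma_{O_kO_k}^{-1}E_k^T\Sigma,\qquad
\hat P_k=\hat\Sigma_k^{-1}E_k^T\hat\Sigma .
\]
The best linear predictor of $Y$ from $X_{O_k}$ is $X_{O_k}^TP_k\beta^*$. Given
positive random weights $\hat D_1,\dots,\hat D_K$, the estimator of \citet{RB} is
\begin{equation}\label{eq:estimator}
\hat\beta=\argmin_{\beta\in\R^p}\sum_{k=1}^K\hat D_k\sum_{i\in\mathcal I_k}
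\bigl(Y_i-(X_i)_{O_k}^T\hat P_k\beta\bigr)^2 .
\end{equation}
The weights may depend on the labelled data and on $\hat\Sigma$ in any way. The
conditions on the covariates are the same as in that paper.

\begin{assumption}\label{as:smallball}
For some $C\ge1$ and $\chi\in(0,1]$, we have
$\Prob\{|X^T\theta|\le t(\theta^T\Sigma\theta)^{1/2}\}\le(Ct)^\chi$ whenever
$\theta\neq0$ and $t>0$.
\end{assumption}

\begin{assumption}\label{as:subgauss}
$\|X\|_{\psi_2}\le C_X$; that is, $\E\exp\{(X^T\theta)^2/C_X^2\}\le2$ for every
unit vector $\theta$.
\end{assumption}

\begin{assumption}\label{as:eigen}
$\lambda_-I_p\preceq\Sigma\preceq\lambda_+I_p$, where
$0<\lambda_-\le\lambda_+<\infty$.
\end{assumption}

\subsection{Upper bound for structured missingness}

With
$S_{M_k}=\Sigma_{M_kM_k}-\Sigma_{M_kO_k}\Sigma_{O_kO_k}^{-1}\Sigma_{O_kM_k}$,
the oracle weights and the effective sample sizes are
\[
D_k^*=\frac{\sigma^2}{\sigma^2+(\beta^*_{M_k})^TS_{M_k}\beta^*_{M_k}}
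\quad(k\in[K]),\qquad
\alpha_j=\sum_{k:\,j\in O_k}n_kD_k^*\quad(j\in[p]).
\]

\begin{theorem}[{\citealp[Theorem~1]{RB}}]\label{thm:main}
Let Assumptions~\ref{as:smallball}--\ref{as:eigen} hold, and let
$\E[\epsilon^8]^{1/4}\le\kappa_\epsilon\sigma^2$. Let $\hat\Sigma$ be symmetric,
positive-definite and independent of the labelled data in \eqref{eq:estimator}.
Suppose that $F>0$ and $\zeta\ge0$ satisfy
\begin{equation}\label{eq:cov}
\E\left[\frac{\max\{1,\lambda_{\max}(\hat\Sigma)\}^{24+16K}}
{\min\{1,\lambda_{\min}(\hat\Sigma)\}^{32+16K}}\right]\le F,\qquad
\E\bigl[\|\hat\Sigma-\Sigma\|_\op^{16}\bigr]^{1/8}\le F\zeta,
\end{equation}
and, for every $k\in[K]$,
\begin{equation}\label{eq:weights}
\E\bigl[(\hat D_k/D_k^*)^{16}\bigr]\le F,\qquad
\E\bigl[(D_k^*/\hat D_k)^{16}\bigr]\le F.
\end{equation}
If $n_{\min}\ge Hp$, where $H=8(32K+33)/\chi$, then $\hat\beta$ is almost surely
unique and
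\begin{equation}\label{eq:risk}
\E\bigl[\|\hat\beta-\beta^*\|_2^2\bigr]\le
G\Biggl(\sigma^2\sum_{j=1}^p\frac1{\alpha_j}+\|\beta^*\|_2^2\,\zeta\Biggr),
\end{equation}
where $G$ depends only on $\lambda_+,\lambda_-,C_X,\chi,C,K,\kappa_\epsilon$
and $F$.
\end{theorem}

In the original statement $F$ is itself a function of the other seven
parameters, and then so is $G$. That statement also asks for $\zeta\le1$, which
we do not need.

\subsection{Discussion}

In the coordinates $u=\hat\Sigma(\beta-\beta^*)$, the $k$th pattern involves only
$u_{O_k}$. The Gram matrix of \eqref{eq:estimator} therefore has the form of the
matrix $A$ in
\begin{equation}\label{eq:AT}
A=\sum_{k=1}^Kt_kE_kB_kE_k^T,\qquad T=\diag(\tau_1,\dots,\tau_p),\qquad
\tau_j=\max_{k:\,j\in O_k}t_k,
\end{equation}
where $t_k=n_k\hat D_k$ and the blocks $B_k$ are typically well-conditioned. The
diagonal matrix $T$ records how much information is available on each variable.

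In Example~\ref{ex:monotone} with $\hat\Sigma=\Sigma$ and $n_2\to\infty$, the
bound \eqref{eq:risk} is of order $\sigma^2p_0/n_1$, compared with
$\sigma^2p/n_1$ for the complete cases alone. To see this gain, we would like to
replace $A^{-1}$ by $T^{-1}$ in the solution of the normal equations, which
requires a bound on $\|A^{-1}T\|_\op$. Comparability of $A$ and $T$ as quadratic
forms is not enough. For instance,
$\left(\begin{smallmatrix}2t^2&t\\t&2\end{smallmatrix}\right)$ lies between
$\diag(t^2,1)$ and $3\diag(t^2,1)$, yet its inverse multiplied by $\diag(t^2,1)$
has an entry equal to $-t/3$.

The structure in \eqref{eq:AT} supplies one more fact, namely that $T^{-1}A$ has
bounded norm. A matrix with bounded norm and determinant bounded below has a
bounded inverse, at a cost exponential in its dimension. Since $T$ has at most
$K$ distinct eigenvalues, every vector lies in a $T$-invariant subspace of
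dimension at most $K$. Taking the determinant there gives a cost that does not
depend on $p$.

The proof also uses less than the theorem assumes. Both exponents in the first
part of \eqref{eq:cov} can be lowered to $16+16K$, the second part can be
replaced by $\E[\|\hat\Sigma-\Sigma\|_\op^4]^{1/2}\le F\zeta$, and eighth moments
suffice in \eqref{eq:weights}.

\appendix

\section{Low-dimensional proofs}\label{app:proofs}

Section~\ref{app:lemmas} contains the matrix inequality and the routine bound on
the design. Section~\ref{app:main} deduces Theorem~\ref{thm:main} from them.

\subsection{Preliminary lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:matrix}
Let $t_1,\dots,t_K>0$ and $0<\mu\le\Omega$, and let
$B_k\in\R^{|O_k|\times|O_k|}$ be symmetric with
$\mu I\preceq B_k\preceq\Omega I$ for each $k$. Define $A$ and $T$ by
\eqref{eq:AT}. Then $A$ is positive-definite and, for every $u\in\R^p$,
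\[
\|u\|_2\le\frac1\mu\Bigl(\frac{K\Omega}{\mu}\Bigr)^{K-1}\|T^{-1}Au\|_2 .
\]
\end{lemma}

\begin{proof}
By the definition of $\tau_j$, we have $\sum_kt_kE_kE_k^T\succeq T$ and
$\|t_kT^{-1}E_k\|_\op\le1$. Hence
\[
A\succeq\mu T\qquad\text{and}\qquad\|T^{-1}A\|_\op\le K\Omega .
\]
Fix $u\ne0$. Project $u$ onto each eigenspace of $T$, and let the non-zero
projections, normalised, be the columns of $Q\in\R^{p\times m}$. All eigenvalues
of $T$ belong to $\{t_1,\dots,t_K\}$, so $m\le K$. Moreover $Q^TQ=I_m$,
$u=QQ^Tu$, and $TQ=QT_0$ for a positive diagonal matrix $T_0$. The $m\times m$
matrix $J=Q^TT^{-1}AQ=T_0^{-1}Q^TAQ$ therefore satisfies
\[
\|J\|_\op\le K\Omega,\qquad \det J=\frac{\det(Q^TAQ)}{\det T_0}\ge\mu^m,
\]
where the last inequality holds because $Q^TAQ\succeq\mu T_0$. The singular
values of $J$ have product $\det J$, so the smallest is at least
$\mu^m/(K\Omega)^{m-1}\ge\mu^K/(K\Omega)^{K-1}$. Since $\|Q^Tu\|_2=\|u\|_2$,
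\[
\|T^{-1}Au\|_2\ge\|Q^TT^{-1}Au\|_2=\|JQ^Tu\|_2
\ge\frac{\mu^K}{(K\Omega)^{K-1}}\|u\|_2. \qedhere
\]
\end{proof}

Next, define
\[
\Gamma_k=\frac1{n_k}\sum_{i\in\mathcal I_k}(X_i)_{O_k}(X_i)_{O_k}^T,\qquad
b=\max_{k\in[K]}\max\bigl\{\lambda_{\max}(\Gamma_k),
\lambda_{\min}(\Gamma_k)^{-1}\bigr\}\in[1,\infty].
\]

\begin{lemma}\label{lem:design}
Under Assumptions~\ref{as:smallball}--\ref{as:eigen}, there is
$x_0=x_0(C,\chi,C_X,\lambda_-)\ge1$ such that $\E[b^q]\le x_0^{2q}+4qK$ whenever
$q\ge1$ and $\chi n_{\min}/8\ge\max\{p,2q+1\}$.
\end{lemma}

\begin{proof}
Fix $k$, and write $n=n_k$ and $f(\theta)=\|\Gamma_k^{1/2}\theta\|_2$. For a unit
vector $\theta$ and $y>0$,
\[
\Prob\{f(\theta)\ge y\}\le2^ne^{-ny^2/C_X^2},\qquad
\Prob\{f(\theta)\le y\}\le2^n\bigl(Cy\sqrt{2/\lambda_-}\bigr)^{\chi n/2}.
\]
The first bound is Markov's inequality for $\exp\{nf(\theta)^2/C_X^2\}$. For the
second, $f(\theta)\le y$ forces $|\theta^T(X_i)_{O_k}|\le\sqrt2\,y$ for at least
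half of the indices $i$. We apply Assumptions~\ref{as:smallball}
and~\ref{as:eigen} to each of these indices and sum over the at most $2^n$
possible index sets.

Let $s_+$ and $s_-$ be the maximum and minimum of $f$ on the unit sphere, and
note that $f$ is $s_+$-Lipschitz. By comparing volumes, the sphere has a
$\delta$-net of size at most $(3/\delta)^p$ for each $\delta\in(0,1]$. Let
$x\ge1$. If $s_+>x$, then $f\ge x/2$ at some point of a $\frac12$-net. If
$s_+\le x$ and $s_-<1/x$, then $f\le2/x$ at some point of an $x^{-2}$-net. Thus
\begin{align*}
\Prob\bigl(\max\{s_+,1/s_-\}>x\bigr)
&\le6^p2^ne^{-nx^2/(4C_X^2)}
+(3x^2)^p2^n\bigl(Cx^{-1}\sqrt{8/\lambda_-}\bigr)^{\chi n/2}\\
&\le\bigl\{12e^{-x^2/(4C_X^2)}\bigr\}^n
+\bigl\{6(8C^2/\lambda_-)^{\chi/4}x^{-\chi/4}\bigr\}^n,
\end{align*}
where the second line uses $p\le\chi n/8\le n$. For a suitable $x_0$ and all
$x\ge x_0$, both expressions in braces are at most $x^{-\chi/8}$. A union bound
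over $k$ gives $\Prob(b^{1/2}>x)\le2Kx^{-2q-1}$ for $x\ge x_0$, and integrating
against $2qx^{2q-1}\,dx$ completes the proof.
\end{proof}

\subsection{Proof of the blockwise-missing upper bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell_+=\max\{1,\lambda_{\max}(\hat\Sigma)\}$,
$\ell_-=\min\{1,\lambda_{\min}(\hat\Sigma)\}$ and
\[
a=\frac{\ell_+}{\ell_-},\qquad
w=\max_{k\in[K]}\max\Bigl\{\frac{\hat D_k}{D_k^*},\frac{D_k^*}{\hat D_k}\Bigr\},
\qquad \Delta=\|\hat\Sigma-\Sigma\|_\op .
\]
Then $a,b,w\ge1$. The eigenvalues of each $\hat\Sigma_k$ lie in
$[\ell_-,\ell_+]$, so $\|\hat\Sigma_k^{-1}\|_\op\le a$. As $a$ and $b$ are
independent, \eqref{eq:cov}, \eqref{eq:weights} and Lemma~\ref{lem:design} with
$q=16K+16$ give
\begin{equation}\label{eq:moments}
\E\bigl[(ab)^{16K+16}\bigr]\lesssim1,\qquad \E[w^8]\lesssim1,\qquad
\E[\Delta^4]^{1/2}\lesssim\zeta .
\end{equation}
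In particular, $b<\infty$ almost surely.

\medskip\noindent\textbf{The residuals.}
Let $v_k=\beta^*-E_kP_k\beta^*$. This vector equals $\beta^*_{M_k}$ on $M_k$ and
$-\Sigma_{O_kO_k}^{-1}\Sigma_{O_kM_k}\beta^*_{M_k}$ on $O_k$, so
\begin{equation}\label{eq:v}
E_k^T\Sigma v_k=0,\qquad
\lambda_-\|v_k\|_2^2\le v_k^T\Sigma v_k
=(\beta^*_{M_k})^TS_{M_k}\beta^*_{M_k}\le\lambda_+\|\beta^*\|_2^2 .
\end{equation}
For $i\in\mathcal I_k$, set $\eta_i=Y_i-(X_i)_{O_k}^TP_k\beta^*$, so that
$((X_i)_{O_k},\eta_i)$ is a copy of $(X_{O_k},\epsilon+X^Tv_k)$.
Assumption~\ref{as:subgauss} implies
$\E[(X^T\theta)^8]\le48C_X^8\|\theta\|_2^8$ for all $\theta$. Together with
\eqref{eq:v}, this yields
\begin{equation}\label{eq:eta}
\E[(X_i)_{O_k}\eta_i]=0,\qquad
\E[\eta_i^8]\lesssim\sigma^8+\|v_k\|_2^8\lesssim(\sigma^2/D_k^*)^4 .
\end{equation}
Since $\hat P_kE_k=I$, the imputation error $r_k=(\hat P_k-P_k)\beta^*$
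satisfies, again by \eqref{eq:v},
\begin{equation}\label{eq:r}
r_k=\hat P_kv_k=\hat\Sigma_k^{-1}E_k^T(\hat\Sigma-\Sigma)v_k,
\qquad\text{so}\qquad\|r_k\|_2\lesssim a\Delta\|\beta^*\|_2 .
\end{equation}

\medskip\noindent\textbf{A pathwise bound.}
In terms of $u=\hat\Sigma(\beta-\beta^*)$, the $i$th residual in
\eqref{eq:estimator} is $\eta_i-(X_i)_{O_k}^T(r_k+\hat\Sigma_k^{-1}E_k^Tu)$. Set
\[
t_k=n_k\hat D_k,\qquad B_k=\hat\Sigma_k^{-1}\Gamma_k\hat\Sigma_k^{-1},\qquad
z_k=\frac1{n_k}\sum_{i\in\mathcal I_k}\hat\Sigma_k^{-1}(X_i)_{O_k}\eta_i,
\]
and define $A$ and $T$ by \eqref{eq:AT}. The normal equations for
$\hat u=\hat\Sigma(\hat\beta-\beta^*)$ read
\begin{equation}\label{eq:normal}
A\hat u=\sum_{k=1}^Kt_kE_k\bigl(z_k-\hat\Sigma_k^{-1}\Gamma_kr_k\bigr).
\end{equation}
Lemma~\ref{lem:matrix} applies with $\mu=1/(b\ell_+^2)$ and
$\Omega=b/\ell_-^2$, for which $\Omega/\mu=(ab)^2$. Hence $\hat\beta$ is unique
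and
\begin{equation}\label{eq:invert}
\|\hat\beta-\beta^*\|_2\le\frac{\|\hat u\|_2}{\ell_-}
\le\frac{b\ell_+^2}{\ell_-}(Ka^2b^2)^{K-1}\|T^{-1}A\hat u\|_2
\lesssim(ab)^{2K}\|T^{-1}A\hat u\|_2 .
\end{equation}
For $j\in O_k$ we have $t_k\le\tau_j$, $t_k\le wn_kD_k^*$ and
$\tau_j\ge\alpha_j/(Kw)$, the last because a maximum is at least an average.
Therefore $(t_k/\tau_j)^2\le t_k/\tau_j\le Kw^2n_kD_k^*/\alpha_j$. Writing
$z_{kj}$, $j\in O_k$, for the coordinates of $z_k$, we obtain
\[
\sum_{k=1}^K\|t_kT^{-1}E_kz_k\|_2^2\le Kw^2V,\qquad\text{where}\qquad
V=\sum_{k=1}^K\sum_{j\in O_k}\frac{n_kD_k^*z_{kj}^2}{\alpha_j}.
\]
For the other terms in \eqref{eq:normal}, the bound $\|t_kT^{-1}E_k\|_\op\le1$
and \eqref{eq:r} give
$\|t_kT^{-1}E_k\hat\Sigma_k^{-1}\Gamma_kr_k\|_2\lesssim
a^2b\Delta\|\beta^*\|_2$. Substituting into \eqref{eq:invert}, we conclude that
almost surely
\begin{equation}\label{eq:pathwise}
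\|\hat\beta-\beta^*\|_2^2\lesssim
(ab)^{4K+4}\,w^2\,\bigl(V+\Delta^2\|\beta^*\|_2^2\bigr).
\end{equation}

\medskip\noindent\textbf{Taking expectations.}
Let $\theta$ be the column of $\hat\Sigma_k^{-1}$ indexed by $j$, so that
$\|\theta\|_2\le a$. Given $\hat\Sigma$, the variable $z_{kj}$ is the average of
the $n_k$ i.i.d.\ variables $\xi_i=\theta^T(X_i)_{O_k}\eta_i$, which are centred
by \eqref{eq:eta}. Thus
\[
\E[z_{kj}^4\mid\hat\Sigma]
\le\frac{3}{n_k^2}\E[\xi_i^4\mid\hat\Sigma]
\le\frac{3}{n_k^2}
\E\bigl[\{\theta^T(X_i)_{O_k}\}^8\bigm|\hat\Sigma\bigr]^{1/2}\E[\eta_i^8]^{1/2}
\lesssim\frac{a^4\sigma^4}{(n_kD_k^*)^2},
\]
where the first step expands the fourth power, the second is Cauchy--Schwarz, and
the third uses Assumption~\ref{as:subgauss} and \eqref{eq:eta}. Since
$\E[a^4]\lesssim1$, the triangle inequality in $L^2$ gives
\[
\E[V^2]^{1/2}\le\sum_{k=1}^K\sum_{j\in O_k}
\frac{n_kD_k^*\,\E[z_{kj}^4]^{1/2}}{\alpha_j}
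\lesssim\sigma^2\sum_{j=1}^p\frac1{\alpha_j}.
\]
Finally, apply H\"older's inequality with exponents $(4,4,2)$ to
\eqref{eq:pathwise} and use \eqref{eq:moments}:
\begin{align*}
\E\bigl[\|\hat\beta-\beta^*\|_2^2\bigr]
&\lesssim\E\bigl[(ab)^{16K+16}\bigr]^{1/4}\,\E[w^8]^{1/4}
\Bigl(\E[V^2]^{1/2}+\|\beta^*\|_2^2\,\E[\Delta^4]^{1/2}\Bigr)\\
&\lesssim\sigma^2\sum_{j=1}^p\frac1{\alpha_j}+\|\beta^*\|_2^2\,\zeta. \qedhere
\end{align*}
\end{proof}

\end{document}
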